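\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GO}[1]{\mathcal{O}\!\left(#1\right)}
\DeclareMathOperator{\rk}{rk}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Time versus nonlinear temporaries in matrix multiplication: the exact
exponent for straight-line programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In-place schedules for fast matrix multiplication keep their intermediate
products inside the input or output matrices. We determine how many such values
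any straight-line program over an infinite field must keep. Call a stored value
a nonlinear temporary if it is not an affine combination of inputs and results.
We prove that an $n\times n$ product that never holds more than $n^\sigma$ of
them, $0\leq\sigma\leq2$, takes at least $n^{\tau(\sigma)}/8$ multiplications
or divisions. Here $\tau(\sigma)=2-\sigma+\omega(\sigma/2,1,\sigma/2)$, and
$\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix
multiplication. In particular, time $n^{\omega+o(1)}$ requires $n^{2-o(1)}$
nonlinear temporaries. The exponent $\tau(\sigma)$ is attained for every
$\sigma$, with all operations counted, if pre-additions may temporarily
overwrite the inputs. With read-only inputs, write-only output and
$\GO{n^\sigma}$ work cells, it is attained for every $\sigma$ by the number of
multiplications, and for $\sigma$ close enough to $2$ by the total number of
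operations. The lower bound extends to LU factorization, triangular system
solving and inversion.
\end{abstract}

\section{Introduction}
Since Strassen's algorithm~\cite{Str69}, sub-cubic matrix multiplication has
come with a need for intermediate storage that the classical product does not
have. A series of schedules has reduced this need~\cite{Kre76,HJJTT96}. Boyer,
Dumas, Pernet and Zhou~\cite{BDPZ09} asked whether extra memory is inherent in
sub-cubic multiplication, and gave two schedules that allocate none. Dumas and
Grenet~\cite{DG24} later did the same for the product with accumulation, for
every bilinear formula, with inputs that are modified and then restored.

These in-place schedules still hold on the order of $n^2$ intermediate products
at once. They store them in the cells of the input or output matrices. So part
of the question remains: does a fast algorithm have to \emph{keep} that many
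intermediate values, wherever it puts them? If only $S$ can be kept, what is
the best running time?

We answer both questions for all straight-line programs over an infinite field.
Divisions and recomputation are allowed, and no recursive or bilinear structure
is assumed. We charge only for \emph{nonlinear temporaries}, that is, stored
values that are not affine combinations of the inputs and the results. With
$S=n^\sigma$ of them, $0\leq\sigma\leq2$, the optimal exponent of the running
time is
\begin{equation}\label{eq:tau}
\tau(\sigma)=2-\sigma+\omega(\sigma/2,\,1,\,\sigma/2).
\end{equation}
This is the cost of computing the result one $\sqrt S\times\sqrt S$ tile at a
time, by the best rectangular algorithm. The main point is the lower bound: no
sharing of work between tiles, and no other order of computation, gives a
better exponent. It implies that the number $T$ of multiplications and
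divisions satisfies
\[
T^3S^{3-\omega}\geq n^{6+\omega}/512 .
\]
Hence, whatever the value of the exponent $\omega$ of square matrix
multiplication, an algorithm that reaches it keeps $n^{2-o(1)}$ nonlinear
temporaries.

The lower bound applies in particular to the usual setting of time-space
tradeoffs, with read-only inputs, write-only output and $S$ work cells. There
it recovers the known bound $\Omega(n^3/\sqrt S)$ for straight-line programs,
and exceeds it by a power of $n$ for large $S$ unless $\omega=2$. We match it in
that setting too when $\sigma$ is close enough to $2$. For smaller $\sigma$ we
match the number of multiplications and improve the upper bound on the total
number of operations, but a gap remains for the latter. Our concern is
asymptotic. The lower bounds are expressed through the exponents of matrix
multiplication and give no new information on the values of these exponents.

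Section~\ref{sec:model} fixes the model and section~\ref{sec:existing} recalls
the known tradeoffs. Section~\ref{sec:subspace} shows that a square tile is
asymptotically the cheapest space of results of a given dimension, and
section~\ref{sec:lower} derives the lower bound. Matching schedules follow in
sections~\ref{sec:overwrite} and~\ref{sec:readonly}.
Section~\ref{sec:linalg} treats other problems of linear algebra, and
table~\ref{tab:summary} collects the exponents.

\section{Programs and exponents}\label{sec:model}
\subsection{Programs}
Let $\F$ be an infinite field. A \emph{problem} has indeterminates $x=(x_i)$ as
inputs and finitely many rational functions of $x$ as results.

A \emph{program} works on a finite set of cells. At time $0$ the input cells
hold the $x_i$, some $M\geq0$ \emph{borrowed} cells hold further indeterminates
$y_1,\dots,y_M$, and the other cells hold $0$. Each \emph{operation} stores in
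one cell the sum, difference, product or quotient of two operands. An operand
is a constant or the content of a cell, and no divisor is the zero function.
Any cell may be overwritten. The program solves the problem if every result
appears in some cell at some time, and the borrowed cells hold
$y_1,\dots,y_M$ again at the end. Borrowed cells are the catalytic memory
of~\cite{BCKLS14}; the case $M=0$ is that of ordinary straight-line programs.

By a \emph{multiplication} we mean a product of two nonconstant values or a
division by a nonconstant value.

A value is \emph{plain} if it is an affine combination, over $\F$, of the
inputs and the results. A \emph{nonlinear temporary} is a value that is not
plain, held in a cell that is not borrowed. A program \emph{uses $S$ nonlinear
temporaries} if at each time at most $S$ cells hold one. In Strassen's
algorithm, for instance, the pre-additions are plain, while the seven products
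are not.

A program is \emph{strict} if it has no borrowed cell, never overwrites an
input, and has one output cell per result, which is written once, with that
result, and never read. Its remaining cells are \emph{work cells}. A strict
program with $S$ work cells uses $S$ nonlinear temporaries.

\subsection{Ranks and exponents}
Let $R(p,q,r)$ be the bilinear rank of the product of a $p\times q$ matrix by a
$q\times r$ matrix. It is at least $\max(pq,qr,pr)$. For $a,b,c\geq0$ let
\[
\omega(a,b,c)=\lim_{n\to\infty}\log_n
R(\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil),
\qquad \omega=\omega(1,1,1)<3 .
\]
We use the following standard facts~\cite{LR83}. The function
$\omega(\cdot,\cdot,\cdot)$ is symmetric, nondecreasing, positively homogeneous
and subadditive, hence convex. It satisfies
$a+b\leq\omega(a,b,c)\leq a+b+c$. In particular, raising one argument by
$\delta$ raises its value by at most $\delta$. Finally, since
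$R(p^j,q^j,r^j)\leq R(p,q,r)^j$,
\begin{equation}\label{eq:rankexp}
\ln R(p,q,r)\geq\omega(\ln p,\ln q,\ln r).
\end{equation}

Put
\[
\Phi(m,h)=\exp\omega\left(\tfrac12\ln h,\ \ln m,\ \tfrac12\ln h\right),
\]
so that $n^{\tau(\sigma)}=(n^2/S)\,\Phi(n,S)$ when $S=n^\sigma$. We have
$\omega(\sigma/2,1,\sigma/2)\geq1+\sigma/2$. Averaging over the three cyclic
shifts of the arguments also gives
$\omega(\sigma/2,1,\sigma/2)\geq(1+\sigma)\,\omega/3$. Therefore
\begin{equation}\label{eq:taulow}
\tau(\sigma)\geq3-\frac\sigma2
\qquad\text{and}\qquad
\tau(\sigma)\geq\omega+(2-\sigma)\left(1-\frac\omega3\right).
\end{equation}

The recent bound $\omega\leq9/4$ of~\cite{OpenAI26} was extended to rectangular
products by Uzna\'nski~\cite{Uzn26} in characteristic zero, and by Amanov, van
den Berg and Zuiddam~\cite[Theorem~1.2]{ABZ26} over every field:
\begin{equation}\label{eq:rect}
\omega(1,k,1)\leq1+k+\frac1{4k}\qquad(k\geq1).
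\end{equation}
It gives $\tau(\sigma)\leq3-\sigma/2+\sigma^2/16$. Lower bounds that would make
$\omega=9/4$ have also been announced (see the discussion in~\cite{BG26});
nothing below depends on them.

Two remarks delimit the model. An algorithm that also branches on equality
tests follows a single straight-line path on a Zariski-open set of inputs, and
our lower bounds apply to that path. A program over a finite field that
computes its results as formal rational functions is also a program over the
algebraic closure, where the exponents are the same~\cite{Str88}.

\section{Existing tradeoffs}\label{sec:existing}
\subsection{Lower bounds}
Time-space tradeoffs for straight-line matrix multiplication go back to
Grigoriev~\cite{Gri76} and Ja'Ja'~\cite{JaJa83}. Abrahamson~\cite{Abr91} proved
$T=\Omega(n^3/\sqrt S)$ for general branching programs over a finite domain,
with read-only inputs and write-only output. Beame, Kornerup and
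Whitmeyer~\cite{BKW24} extended this to quantum algorithms. These two bounds
count reads of the inputs, and for that measure they are tight. Counting reads
therefore cannot show more. If $\omega>2$, it leaves open the possibility of
time $n^\omega$ in space $n^{6-2\omega}$.

Bounds that reflect the cost of fast multiplication are known for
communication and for writes to slow memory~\cite{BDHS12,BD17,Car16}. They
concern the computation graph of Strassen's algorithm or of similar recursive
algorithms.

\subsection{Schedules}
The standard strict schedule with $\GO S$ work cells cuts the three dimensions
into intervals of length $\sqrt S$ and multiplies the square blocks by a fast
algorithm. We call it \emph{cubic blocking}. Its exponent is
\begin{equation}\label{eq:cubic}
3-\sigma(3-\omega)/2,
\end{equation}
which is at most $3-0.375\,\sigma$ by~\eqref{eq:rect}.

The schedules of~\cite{BDPZ09,DG24} remove the allocations but use
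$\Theta(n^2)$ nonlinear temporaries. Morrison Orozco, Sheffield and
Williams~\cite{MSW26} multiply matrices in time $n^{\omega+o(1)}$ with
logarithmic free space and borrowed memory. Their product is added to the
borrowed memory, or delivered as the sum of two passes over the output. They
also show, for sorting, that the classical time-space lower bound survives
borrowed memory when the output is written in one pass. Our lower bound has the
same robustness.

\section{Subspaces of results}\label{sec:subspace}
Let $A$ and $B$ be $m\times m$ matrices of indeterminates. Let $\Q_m$ be the
space of bilinear forms spanned by the $m^2$ entries of $AB$. We identify
$c\in\F^{m\times m}$ with the form
$\langle c,AB\rangle=\sum_{i,k}c_{ik}(AB)_{ik}$.

An \emph{elementary product} is a linear form in $A$ times a linear form in
$B$. For a subspace $V\subseteq\Q_m$, let $\rk V$ be the least number of
elementary products whose span contains $V$.

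The first lemma extracts a complete rectangular product from any subspace. Its
generic projection comes from Sch\"onhage's theorem on partial matrix
multiplication~\cite{Sch81}, which deals with patterns of entries. An echelon
form lets us apply it to arbitrary subspaces. Write
$H_m=1+\frac12+\dots+\frac1m\leq1+\ln m$.

\begin{lem}\label{lem:rectangle}
If $V\subseteq\Q_m$ has dimension $h\geq1$, there are integers
$1\leq r,d\leq m$ with $rd\geq h/H_m$ and $R(r,m,d)\leq\rk V$.
\end{lem}
\begin{proof}
Let $E_i\subseteq\F^{1\times m}$ be the space of $i$-th rows of those $c\in V$
whose first $i-1$ rows vanish. Then $\sum_i\dim E_i=h$. Sort these dimensions
as $e_1\geq\dots\geq e_m$. Some $r$ satisfies $re_r\geq h/H_m$, since otherwise
$\sum_re_r<h$. Put $d=e_r$, and let $I$ be a set of $r$ indices $i$ with
$\dim E_i\geq d$.

For each $i\in I$, the matrices $G\in\F^{m\times d}$ with
$E_iG=\F^{1\times d}$ form a nonempty Zariski-open set. As $\F$ is infinite,
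one $G$ works for all $i\in I$. Let $\pi(c)\in\F^{I\times d}$ consist of the
rows of $cG$ indexed by $I$. For each $i\in I$, the space $\pi(V)$ contains a
matrix whose rows before $i$ vanish and whose row $i$ is any prescribed vector.
Hence $\pi(V)=\F^{I\times d}$.

Now take new matrices of indeterminates $A'$ and $B'$, of sizes $I\times m$ and
$m\times d$. Substitute $A'$ for the rows of $A$ in $I$, zero for its other
rows, and $B'G^{\mathsf T}$ for $B$. Then $\langle c,AB\rangle$ becomes
$\langle\pi(c),A'B'\rangle$, and elementary products remain elementary
products. Since $\pi$ is onto, all entries of $A'B'$ lie in the span of $\rk V$
elementary products.
\end{proof}

Tensor powers remove both the logarithm and the dependence on the shape of the
rectangle.

\begin{lem}\label{lem:square}
If $V\subseteq\Q_m$ has dimension $h\geq1$, then $\rk V\geq\Phi(m,h)$.
\end{lem}
\begin{proof}
The Kronecker products of $j$ matrices of $V$ span a subspace
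$V^{\otimes j}\subseteq\Q_{m^j}$ of dimension $h^j$. Taking tensor products of
elementary products shows that $\rk V^{\otimes j}\leq(\rk V)^j$. Apply
lemma~\ref{lem:rectangle} to $V^{\otimes j}$. It gives $r,d$ with
$\ln(rd)\geq j\ln h-\ln H_{m^j}$, and by~\eqref{eq:rankexp}
\begin{align*}
j\ln\rk V&\geq\omega(\ln r,\ j\ln m,\ \ln d)\\
&\geq\omega\left(\tfrac12\ln(rd),\ j\ln m,\ \tfrac12\ln(rd)\right)\\
&\geq j\ln\Phi(m,h)-\ln H_{m^j}.
\end{align*}
The second line uses symmetry and convexity. For the third, raise each outer
argument by $\frac12\ln H_{m^j}$, then use monotonicity and homogeneity.
Since $H_{m^j}\leq1+j\ln m$, dividing by $j$ and letting $j\to\infty$ proves
the lemma.
\end{proof}

\section{A lower bound for every schedule}\label{sec:lower}
We cut a program into segments according to its progress on the results, as is
usual for time-space tradeoffs. We then bound the number of multiplications in
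a segment by the rank of a subspace of $\Q_m$. The passage from arbitrary
programs to bilinear forms is Strassen's truncated Taylor
expansion~\cite{Str73}. We state the argument for a class of problems, so that
it also serves in section~\ref{sec:linalg}.

\subsection{Bilinear parts}
Say that a problem \emph{contains the $m\times m$ product} if the following
holds for all $x_0$ in a nonempty Zariski-open set. There is a linear map
$\Lambda$ such that, when the results are expanded in power series along
$x=x_0+\Lambda(A,B)$, their parts bilinear in $(A,B)$ span exactly $\Q_m$. The
$n\times n$ product contains itself, because the bilinear part of
$(A_0+A)(B_0+B)$ is $AB$.

Fix a program for such a problem. As $\F$ is infinite, we can choose a point
$(x_0,y_0)$, with $x_0$ in the open set above, at which all values of the
program are defined and no divisor vanishes. To each value $v(x,y)$ we attach
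\begin{itemize}
\item the bilinear part $\beta(v)$ of the series $v(x_0+\Lambda(A,B),y_0)$;
\item the gradient $\nabla v\in\F^M$ of $v$ with respect to $y$ at $(x_0,y_0)$.
\end{itemize}
If $v$ is plain, then $\beta(v)\in\Q_m$ and $\nabla v=0$.

Let $D_t\subseteq\Q_m$ be the span of the $\beta(v)$ over all plain values $v$
held at some time $\leq t$. Then $D_0=0$, each operation raises the dimension
by at most one, and $D_t=\Q_m$ at the end.

\begin{lem}\label{lem:segment}
Suppose that the program holds at most $S$ nonlinear temporaries at time $t$,
and performs $\mu$ multiplications between times $t$ and $t'\geq t$. Then there
is a subspace $V\subseteq\Q_m$ with
\[
\rk V\leq2\mu\qquad\text{and}\qquad\dim V\geq\dim D_{t'}-\dim D_t-S.
\]
\end{lem}
\begin{proof}
Consider an operation $v=v'\circ v''$. Let $\lambda',\lambda''\in\F$ be the
partial derivatives of $\circ$ at the values that its operands take at
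$(x_0,y_0)$. Then
\begin{equation}\label{eq:step}
\nabla v=\lambda'\nabla v'+\lambda''\nabla v'',\qquad
\beta(v)=\lambda'\beta(v')+\lambda''\beta(v'')+\eta,
\end{equation}
where $\eta$ is as follows. Denote the constant and linear parts of a series by
the subscripts $0$ and $1$. For a sum or a difference, $\eta=0$. For a product,
$\eta$ is the bilinear part of $v'_1v''_1$. For a quotient, expanding
$vv''=v'$ shows that $\eta$ is the bilinear part of $-v_1v''_1/v''_0$. Thus
$\eta$ vanishes unless the operation is a multiplication, and in that case it
is a sum of two elementary products. Let $P$ be the span of the at most $2\mu$
elementary products that arise between times $t$ and $t'$.

Let $z_1,\dots,z_N$ be the contents at time $t$ of the borrowed cells and of
the cells holding a nonlinear temporary, so that $N\leq M+S$. Every other cell
holds at that time a value $u$ with $\nabla u=0$ and $\beta(u)\in D_t$. We
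associate a vector $g(v)\in\F^N$ with each value held at time $t$ or later. For
$z_i$ it is the $i$-th unit vector. For the other cells at time $t$, and for
constants, it is zero. For an operation it is
$g(v)=\lambda'g(v')+\lambda''g(v'')$. By induction from~\eqref{eq:step},
\begin{align}
\nabla v&=\sum_ig(v)_i\,\nabla z_i
&&\text{until the end of the program},\label{eq:grad}\\
\beta(v)&\in\sum_ig(v)_i\,\beta(z_i)+D_t+P
&&\text{until time }t'.\label{eq:bil}
\end{align}

At the end the borrowed cells hold $y_1,\dots,y_M$, whose gradients form a
basis of $\F^M$. By~\eqref{eq:grad}, the linear map
$g\mapsto\sum_ig_i\nabla z_i$ from $\F^N$ to $\F^M$ is therefore onto. Its
kernel $K$ has dimension $N-M\leq S$. Put
\[
W=\Bigl\{\sum_ig_i\,\beta(z_i):g\in K\Bigr\},\qquad\dim W\leq S.
\]
A plain value $v$ has $\nabla v=0$, so $g(v)\in K$. Now~\eqref{eq:bil} gives
$D_{t'}\subseteq W+D_t+P$.

Consequently $D_{t'}\cap(D_t+P)$ has codimension at most $S$ in $D_{t'}$. Since
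$D_t\subseteq D_{t'}$, this intersection equals $D_t+(D_{t'}\cap P)$. The space
$V=D_{t'}\cap P$ has both required properties.
\end{proof}

\subsection{The tradeoff}
For $1\leq S\leq m^2$, let
\[
\rho(m,S)=\min\{R(r,m,d):1\leq r,d\leq m,\ rd\geq S\}
\]
be the rank of the cheapest tile with at least $S$ entries.

\begin{prop}\label{prop:general}
Let a program with $T$ multiplications solve a problem that contains the
$m\times m$ product. Then $T\geq R(m,m,m)/2$. If moreover it uses $S$ nonlinear
temporaries, where $1\leq S\leq m^2$ is an integer, then
\[
T\geq\frac{m^2}{8S}\,\Phi(m,S)
\qquad\text{and}\qquad
T\geq\frac{m^2}{4S(3+\ln m)}\,\rho(m,S).
\]
\end{prop}
\begin{proof}
There is no nonlinear temporary at time $0$. Lemma~\ref{lem:segment}, applied
to the whole program, thus gives $V=\Q_m$ and $2T\geq R(m,m,m)$. In particular
$2T\geq\rho(m,S)$ and, by~\eqref{eq:rankexp}, $2T\geq\Phi(m,S)$.

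Next, let $h>S$ be an integer. Cut the program at the first times at which
$\dim D_t$ equals $0,h,2h,\dots$. This yields $\lfloor m^2/h\rfloor$ disjoint
segments. By lemma~\ref{lem:segment}, each contains at least $\frac12\rk V$
multiplications, for some $V$ of dimension at least $h-S$.

For $h=2S$, lemma~\ref{lem:square} gives $\rk V\geq\Phi(m,S)$. For
$h=S(1+\lceil H_m\rceil)$, which is at most $S(3+\ln m)$,
lemma~\ref{lem:rectangle} gives $\rk V\geq\rho(m,S)$. In each case, $2T$ is at
least the bound on $\rk V$ multiplied by
$\max(1,\lfloor m^2/h\rfloor)\geq m^2/(2h)$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\geq2$, and let $S=n^\sigma$ be an integer with $0\leq\sigma\leq2$. If a
program over an infinite field multiplies two $n\times n$ matrices with $T$
multiplications, $S$ nonlinear temporaries and any number of borrowed cells,
then
\[
T\geq\tfrac18\,n^{\tau(\sigma)}
\qquad\text{and}\qquad
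T^3S^{3-\omega}\geq\tfrac1{512}\,n^{6+\omega}.
\]
In particular $T=n^{\omega+o(1)}$ forces $S\geq n^{2-o(1)}$, and
$T=\GO{n^\omega}$ forces $S=\Omega(n^2)$.
\end{thm}
\begin{proof}
The first inequality is proposition~\ref{prop:general} with $m=n$.
By~\eqref{eq:taulow} it implies $8T\geq n^\omega(n^2/S)^{1-\omega/3}$, whose
cube is the second. The last sentence follows because $\omega<3$.
\end{proof}

The second bound in~\eqref{eq:taulow} exceeds $3-\sigma/2$ as soon as
$\sigma>(6-2\omega)/(2\omega-3)$. This threshold is below $2$ whenever
$\omega>2$. If $\omega=9/4$ it equals $1$, and the theorem reads
$T^4S=\Omega(n^{11})$.

\section{Overwriting input matrices}\label{sec:overwrite}
\subsection{Tiles}\label{ssec:tiles}
Our schedules compute the result one tile at a time. For $\sigma=0$ the
classical algorithm is strict, has $\GO1$ work cells and attains $\tau(0)=3$.
So fix real numbers
\[
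0<\sigma\leq2,\qquad1\leq k\leq2/\sigma,\qquad w\geq\omega(1,k,1),\qquad\eps>0.
\]
Choose an integer $p\geq2$ so large that $q=\lfloor p^k\rfloor$ and
$R=R(p,q,p)$ satisfy $q\geq p^{k-\eps}$ and $R\leq p^{w+\eps}$. Fix a bilinear
formula with $R$ products for this format. Note that $R\geq pq\geq p^2$.
Implied constants may depend on all these choices.

Let $s=p^\ell$ be the largest power of $p$ with $s^2\leq n^\sigma$. We take $n$
large enough that $\ell\geq1$. Then $s=\Theta(n^{\sigma/2})$ and
$q^\ell\leq s^k\leq n$. A \emph{chunk} is an accumulation
$Z\leftarrow Z+AB$ in which $A$ is $s\times q^\ell$, $B$ is $q^\ell\times s$,
and $Z$ occupies $s^2$ work cells.

To compute an $s\times s$ tile of the result, we clear $Z$, perform
$\lceil n/q^\ell\rceil$ chunks, and copy $Z$ to the output. Suppose that a
chunk costs $\GO{\ell^2R^\ell}$. Then a tile costs
\begin{equation}\label{eq:tile}
\GO{n\,s^{w-k+3\eps}},
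\end{equation}
and the $\lceil n/s\rceil^2$ tiles cost $\GO{n^{e+3\eps}}$ in all, where
\begin{equation}\label{eq:e}
e=e(\sigma,k,w)=3-\frac\sigma2\,(k+2-w).
\end{equation}
For $k=2/\sigma$ and $w=\omega(1,k,1)$, homogeneity gives $e=\tau(\sigma)$. As
$\eps$ is arbitrary, we write $\eps$ for $3\eps$ in the statements below.

\subsection{Pre-additions in place}
\begin{thm}\label{thm:inplace}
For every $0\leq\sigma\leq2$ and $\eps>0$, two $n\times n$ matrices can be
multiplied in $\GO{n^{\tau(\sigma)+\eps}}$ operations, with $\GO{n^\sigma}$
work cells, no borrowed cell, and outputs that are written once and never read.
The input cells only ever hold linear combinations of inputs, and are restored.
Hence $\tau(\sigma)$ is the optimal exponent for programs with $\GO{n^\sigma}$
nonlinear temporaries.
\end{thm}
\begin{proof}
We perform a chunk by the accumulation of Dumas and
Grenet~\cite[Algorithm~2]{DG24}, which we recall. Split $A$, $B$ and $Z$ into
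blocks according to the format $(p,q,p)$. Each of the $R$ products multiplies a
nonzero combination of blocks of $A$ by a nonzero combination of blocks of $B$.
It is added to the blocks of $Z$ with a nonzero vector $\gamma$ of
coefficients.

For each product in turn, overwrite a block that occurs in the first
combination by that combination, and do the same in $B$. Apply to the blocks of
$Z$ elementary transformations that send $\gamma$ to a unit vector. The product
must now be added to a single block, which is done recursively. Then undo the
three transformations. Each level of the recursion costs $\GO{R^\ell}$, because
$R\geq pq$. A chunk therefore takes $\GO{\ell R^\ell}$ operations and $\GO1$
cells besides $Z$.

Padding would require cells here, so we avoid it. If $s$ does not divide $n$,
the last tiles overlap their neighbours and only their new entries are output.
If $q^\ell$ does not divide $n$, write the remainder in base $q$. This gives
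fewer than $q\ell$ pieces, of inner dimensions $q^i$ with $i<\ell$. Such a piece
splits into $p^{2(\ell-i)}$ accumulations of format $(p^i,q^i,p^i)$, and so
costs $\GO{\ell R^\ell}$ since $R\geq p^2$. The incomplete chunk thus costs
$\GO{\ell^2R^\ell}$.

Section~\ref{ssec:tiles}, with $k=2/\sigma$ and $w=\omega(1,k,1)$, gives the
operation count. Only work cells hold nonlinear temporaries. Optimality follows
from theorem~\ref{thm:lower} and the continuity of $\tau$.
\end{proof}

\subsection{Overwriting borrowed memory instead}
\begin{thm}\label{thm:borrowed}
For every $0\leq\sigma\leq2$ and $\eps>0$, two read-only $n\times n$ matrices
can be multiplied in $\GO{n^{\tau(\sigma)+\eps}}$ operations, with
$\GO{n^\sigma}$ work cells, $\GO{n^{1+\sigma/2}}$ borrowed cells, and outputs
that are written once and never read. No amount of borrowed memory gives a
smaller exponent.
\end{thm}
\begin{proof}
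Borrow arrays $X$ and $Y$ with the sizes of the operands $A$ and $B$ of a
chunk. We use the identity underlying the register programs
of~\cite{BC92,BCKLS14}:
\[
AB=XY-(X+A)Y+(X+A)(Y+B)-X(Y+B).
\]
Accumulate the four terms into $Z$, in this order, by the routine of
theorem~\ref{thm:inplace} run on the borrowed arrays. After the first term add
$A$ to the first array. After the second add $B$ to the second array. After the
third subtract $A$, and after the fourth subtract $B$. This restores both
arrays and costs $\GO{\ell R^\ell}$. Entries outside the matrices are read as
zero. We conclude by section~\ref{ssec:tiles} and theorem~\ref{thm:lower}.
\end{proof}

\section{Read-only input matrices}\label{sec:readonly}
We now turn to strict programs, in which pre-additions also occupy work cells.

\subsection{Counting multiplications}
For the number of multiplications, tiling is optimal up to a logarithmic factor
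in time and a constant factor in space. This holds at every size and involves
no exponent.

\begin{prop}\label{prop:mult}
Let $1\leq S\leq n^2$. Some strict program with $2S+3$ work cells multiplies
two $n\times n$ matrices with at most $4n^2\rho(n,S)/S$ multiplications. Every
program for this product that uses $S$ nonlinear temporaries needs at least
$n^2\rho(n,S)/(4S(3+\ln n))$ multiplications.
\end{prop}
\begin{proof}
Among the pairs $(r,d)$ that attain $\rho(n,S)$, take one with $rd$ minimal.
Since $R$ is monotone, lowering $r$ or $d$ by one makes the area smaller than
$S$. Hence $S\leq rd\leq2S$. Cover the result by
$\lceil n/r\rceil\lceil n/d\rceil\leq4n^2/S$ tiles, padded with zeros. For each
tile keep $rd$ accumulators. For each product of an optimal formula, compute
its two factors directly from the inputs, multiply them, and add multiples of
the product to the accumulators. Three further cells suffice. The lower bound
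is in proposition~\ref{prop:general}.
\end{proof}

\subsection{Counting all operations}
The operands of a chunk have about $s^{1+k}$ entries, and for $k>1$ their
pre-additions do not fit in $\GO{s^2}$ cells. Algorithm~\ref{alg:chunk}
therefore unrolls the top levels of the recursion and forms the operands of
each resulting product directly from the inputs. This way of forming operands
is used in~\cite{HSHG16} for one or two levels of Strassen's algorithm. Here we
unroll a fixed fraction of all the levels.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require read-only $A$ and $B$, of sizes $p^\ell\times q^\ell$ and
$q^\ell\times p^\ell$; $Z$ of size $p^\ell\times p^\ell$.
\Ensure $Z\leftarrow Z+AB$.
\State Let $\theta=(k-1)/(k+1)$ and $j=\lceil\theta\ell\rceil$.
\State Split $A$, $B$ and $Z$ into blocks according to the format
$(p^j,q^j,p^j)$.
\For{each of the $R^j$ products of the $j$-th tensor power of the formula}
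\State Form in $X$ its combination of blocks of $A$.\label{l:x}
\State Form in $Y$ its combination of blocks of $B$.\label{l:y}
\State $P\leftarrow XY$, by $\ell-j$ levels of ordinary recursion.\label{l:p}
\State Add the prescribed multiple of $P$ to each block of $Z$.\label{l:z}
\EndFor
\end{algorithmic}
\caption{A chunk with read-only operands}\label{alg:chunk}
\end{algorithm}

\begin{thm}\label{thm:strict}
Let $0<\sigma\leq2$, $1\leq k\leq2/\sigma$, $w\geq\omega(1,k,1)$ and $\eps>0$,
and let $e$ be given by~\eqref{eq:e}. Some strict program with $\GO{n^\sigma}$
work cells multiplies two $n\times n$ matrices with $\GO{n^{e+\eps}}$
multiplications. If $w\geq(k+1)^2/2$, its total number of operations is also
$\GO{n^{e+\eps}}$.
\end{thm}
\begin{proof}
Use algorithm~\ref{alg:chunk} for the chunks, reading entries outside the
matrices as zero. Since $(1+k)(1-\theta)=2$, each of $X$, $Y$ and $P$ has at
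most $(pq)^{\ell-j}\leq s^2$ entries. The depth-first recursion in
line~\ref{l:p} needs $\GO{s^2}$ cells, as its blocks shrink geometrically. A
chunk performs at most $R^\ell$ multiplications, which proves the first claim
by section~\ref{ssec:tiles}.

Over the whole loop, line~\ref{l:p} takes $\GO{\ell R^\ell}$ operations.
Lines~\ref{l:x}, \ref{l:y} and~\ref{l:z} take $\GO{s^{1+k}}$ operations per
product, hence
\[
\GO{R^js^{1+k}}=\GO{s^{\theta w+1+k+\eps}}
\]
in all. The inequality $\theta w+1+k\leq w$ is equivalent to
$w\geq(k+1)^2/2$. When it holds, a chunk costs $\GO{s^{w+2\eps}}$. There are
$\GO{ns^{-k+\eps}}$ chunks per tile, so~\eqref{eq:tile} again bounds the cost
of a tile.
\end{proof}

\begin{cor}\label{cor:strict}
Let $\tau_{\rm strict}(\sigma)\geq\tau(\sigma)$ be the optimal exponent of the
total number of operations, for strict programs that multiply $n\times n$
matrices with $\GO{n^\sigma}$ work cells.
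\begin{enumerate}
\item There is a $\sigma_0<2$ such that $\tau_{\rm strict}=\tau$ on
$[\sigma_0,2]$. One can take $\sigma_0=0$ if $\omega=2$, and
$\sigma_0=2/(\sqrt{2\omega}-1)$ if $\omega>2$. If $\omega=9/4$, one can take
$\sigma_0=1.69$.
\item If $\omega>2$, the exponent~\eqref{eq:cubic} of cubic blocking is not
optimal for any $0<\sigma<2$.
\item In all cases,
\[
\tau_{\rm strict}(\sigma)\leq
\begin{cases}
3-0.395\,\sigma&\text{if }0\leq\sigma\leq1.68,\\
3-\sigma/2+\sigma^2/16&\text{if }1.68\leq\sigma\leq2.
\end{cases}
\]
\end{enumerate}
\end{cor}
\begin{proof}
1. If $\omega=2$, take $k=1$ and $w=2$; then $e=3-\sigma/2\leq\tau(\sigma)$.
Otherwise take $k=2/\sigma$ and $w=\omega(1,k,1)$, so that $e=\tau(\sigma)$.
For $k\leq\sqrt{2\omega}-1$ we have $(k+1)^2/2\leq\omega\leq w$. If
$\omega=9/4$, averaging over cyclic shifts gives $w\geq3(k+2)/4$, which is at
least $(k+1)^2/2$ for $1\leq k\leq2/1.69$.

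2. The convex function $k\mapsto\omega(1,k,1)-k$ equals $\omega-1>1$ at $k=1$.
By~\eqref{eq:rect} it is below $\omega-1$ for all large $k$, and hence for all
$k>1$. Take $1<k\leq\min(2/\sigma,\sqrt{2\omega}-1)$ and $w=\omega(1,k,1)$.
Then $w\geq(k+1)^2/2$ and $k+2-w>3-\omega$.

3. Take $w=1+k+1/(4k)$, so that $e=3-\frac\sigma2\left(1-\frac1{4k}\right)$.
The condition $w\geq(k+1)^2/2$ becomes $2k(k^2-1)\leq1$. It holds for
$1\leq k\leq25/21=2/1.68$, where the left side is at most $9200/9261$. Choose
$k=\min(2/\sigma,25/21)$.
\end{proof}

For example, $\GO{\sqrt n}$ work cells give the exponent $2.8025$, which is
below Strassen's $\log_27$.

\section{Factorization, system solving and inversion}\label{sec:linalg}
One motivation of~\cite{BDPZ09} was to save memory in the routines built on
matrix multiplication. We consider three of them, on generic $n\times n$
matrices:
\begin{itemize}
\item the factorization $X=LU$ without pivoting, with $L$ unit lower
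triangular;
\item the solution $L^{-1}Y$ of a unit lower triangular system with $n$
right-hand sides;
\item the inverse $X^{-1}$.
\end{itemize}
Plain values are defined from the inputs and results of the problem at hand.

\begin{thm}\label{thm:linalg}
Let $0\leq\sigma\leq2$ and $\eps>0$.
\begin{enumerate}
\item For each of the three problems, a program over an infinite field with
$S=n^\sigma$ nonlinear temporaries and any number of borrowed cells performs
$\Omega(n^{\tau(\sigma)})$ multiplications.
\item The first two problems can be solved with $\GO{n^{\tau(\sigma)+\eps}}$
multiplications, read-only inputs, $\GO{n^\sigma}$ work cells, and outputs that
are written once but may be read back. The same bound holds for the total
number of operations if $\sigma\geq\sigma_0$, with $\sigma_0$ as in
corollary~\ref{cor:strict}, or if borrowed cells are allowed.
\end{enumerate}
\end{thm}
\begin{proof}
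1. We show that each problem contains the $m\times m$ product, with
$m=\lfloor n/3\rfloor$. Let $[Z]_{ij}$, for $1\leq i,j\leq3$, be the
$n\times n$ matrix with the $m\times m$ matrix $Z$ in block position $(i,j)$
and zeros elsewhere.

For inversion, take $X_0$ invertible and $X=X_0(I-[A]_{12}-[B]_{23})$. Then
\[
X^{-1}=(I+[A]_{12}+[B]_{23}+[AB]_{13})X_0^{-1},
\]
whose bilinear part is $[AB]_{13}X_0^{-1}$.

For the triangular system, take $L=L_0(I-[A]_{21})$ and $Y=Y_0+L_0[B]_{11}$.
Then $L^{-1}Y=(I+[A]_{21})(L_0^{-1}Y_0+[B]_{11})$, whose bilinear part is
$[AB]_{21}$.

For the factorization, take $X_0=L_0U_0$ with nonzero leading principal minors,
and $X=L_0(I+[A]_{21}+[B]_{12})U_0$. Let $I-AB=L'U'$ be the LU factorization
over power series. The factors of $X$ are
\[
L=L_0(I+[A]_{21}+[L'-I]_{22}),\qquad U=(I+[B]_{12}+[U'-I]_{22})U_0 .
\]
The bilinear part of $L'$ is the strictly lower part of $-AB$, and that of $U'$
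is the rest of $-AB$.

Since $X_0$, $L_0$ and $U_0$ are invertible, in all three cases the bilinear
parts of the results span exactly $\Q_m$. Apply
proposition~\ref{prop:general}. If $S\leq m^2$, the claim follows from
$\Phi(n,S)\leq(n/m)\Phi(m,S)$. If $S>m^2$, it follows from
$T\geq R(m,m,m)/2\geq m^\omega/2$ and
$n^{\tau(\sigma)}\leq(n/m)^2n^\omega$.

2. For $\sigma=0$ use the classical inner-product forms of the two algorithms.
Otherwise cut the matrices into $s\times s$ tiles as in
section~\ref{ssec:tiles}, the last ones possibly smaller.

For the factorization, visit the tiles $(i,j)$ by increasing $\min(i,j)$,
starting each time with the diagonal one. Compute in the work cells
\[
Z=X_{ij}-\sum_{h<\min(i,j)}L_{ih}U_{hj}.
\]
Then output the LU factors of $Z$ if $i=j$, the tile $U_{ij}=L_{ii}^{-1}Z$ if
$i<j$, and the tile $L_{ij}=ZU_{jj}^{-1}$ if $i>j$. For the system $LX=Y$,
visit the tiles by increasing $i$ and output
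\[
X_{ij}=L_{ii}^{-1}\Bigl(Y_{ij}-\sum_{h<i}L_{ih}X_{hj}\Bigr).
\]

Each sum is a product of inner dimension at most $n$, whose operands are inputs
or earlier outputs. We compute it, without modifying them, by the chunks of
theorem~\ref{thm:strict} or theorem~\ref{thm:borrowed}. The remaining
operations on a tile take $\GO{s^{\omega+\eps}}$ steps and $\GO{s^2}$ cells by
the usual block recursion~\cite{BH74}. This is within~\eqref{eq:tile}, because
$s^k\leq n$ and $w\geq\omega$. The counts are therefore those of the product,
with $k$ and $w$ chosen as for the product.
\end{proof}

\section{Conclusion}
For straight-line programs, the allocation of extra memory can be avoided in
fast matrix multiplication, but the intermediate values cannot. Reaching the
exponent $\omega$ takes $n^{2-o(1)}$ nonlinear temporaries, and each smaller
budget $n^\sigma$ has the optimal exponent $\tau(\sigma)$.
Table~\ref{tab:summary} lists the bounds according to what may be overwritten
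and what is counted.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|c|c|}
\hline
Inputs & Cost & Range & Lower & Upper\\
\hline
pre-additions in place & operations & $0\leq\sigma\leq2$
 & $\tau(\sigma)$ & $\tau(\sigma)$\\
read-only, borrowed cells & operations & $0\leq\sigma\leq2$
 & $\tau(\sigma)$ & $\tau(\sigma)$\\
read-only & multiplications & $0\leq\sigma\leq2$
 & $\tau(\sigma)$ & $\tau(\sigma)$\\
read-only & operations & $\sigma_0\leq\sigma\leq2$
 & $\tau(\sigma)$ & $\tau(\sigma)$\\
read-only & operations & $0<\sigma<\sigma_0$
 & $\tau(\sigma)$ & corollary~\ref{cor:strict}\\
\hline
\end{tabular}
\caption{Exponents of the $n\times n$ product with $\GO{n^\sigma}$ work cells
and write-once output}\label{tab:summary}
\end{table}

The last row is not settled. There the number of multiplications is known, and
what remains unknown is the cost of recomputing pre-additions that cannot be
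stored. We also have no matching upper bound for inversion.

\begin{thebibliography}{99}

\bibitem{Abr91}
K.~Abrahamson.
\newblock Time-space tradeoffs for algebraic problems on general sequential
machines.
\newblock {\em J. Comput. System Sci.}, 43(2):269--289, 1991.

\bibitem{ABZ26}
A.~Amanov, M.~van~den Berg, and J.~Zuiddam.
\newblock Multiplying matrices via polynomials: exposition and barriers.
\newblock arXiv:2610.30054, 2026.

\bibitem{BDHS12}
G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz.
\newblock Graph expansion and communication costs of fast matrix
multiplication.
\newblock {\em J. ACM}, 59(6), 2012.

\bibitem{BKW24}
P.~Beame, N.~Kornerup, and M.~Whitmeyer.
\newblock Quantum time-space tradeoffs for matrix problems.
\newblock In {\em STOC}, 2024. arXiv:2401.05321.

\bibitem{BC92}
M.~Ben-Or and R.~Cleve.
\newblock Computing algebraic formulas using a constant number of registers.
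\newblock {\em SIAM J. Comput.}, 21(1):54--58, 1992.

\bibitem{BD17}
G.~Bilardi and L.~De~Stefani.
\newblock The I/O complexity of Strassen's matrix multiplication with
recomputation.
\newblock In {\em WADS}, 2017.

\bibitem{BDPZ09}
B.~Boyer, J.-G. Dumas, C.~Pernet, and W.~Zhou.
\newblock Memory efficient scheduling of Strassen-Winograd's matrix
multiplication algorithm.
\newblock In {\em ISSAC}, 2009. arXiv:0707.2347.

\bibitem{BG26}
K.~Bringmann and E.~Gorbachev.
\newblock Rectangular $k$-wise matrix multiplication, triangle listing, and
unified fine-grained refutations.
\newblock arXiv:2612.27091, 2026.

\bibitem{BCKLS14}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman.
\newblock Computing with a full memory: catalytic space.
\newblock In {\em STOC}, 2014.

\bibitem{BH74}
J.~R. Bunch and J.~E. Hopcroft.
\newblock Triangular factorization and inversion by fast matrix multiplication.
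\newblock {\em Math. Comp.}, 28:231--236, 1974.

\bibitem{Car16}
E.~Carson, J.~Demmel, L.~Grigori, N.~Knight, P.~Koanantakool, O.~Schwartz, and
H.~V. Simhadri.
\newblock Write-avoiding algorithms.
\newblock In {\em IPDPS}, 2016.

\bibitem{DG24}
J.-G. Dumas and B.~Grenet.
\newblock In-place accumulation of fast multiplication formulae.
\newblock In {\em ISSAC}, 2024. arXiv:2307.12712.

\bibitem{Gri76}
D.~Yu. Grigoriev.
\newblock An application of separability and independence notions for proving
lower bounds of circuit complexity (in Russian).
\newblock {\em Zap. Nauchn. Sem. LOMI}, 60:38--48, 1976.

\bibitem{HSHG16}
J.~Huang, T.~M. Smith, G.~M. Henry, and R.~A. van~de Geijn.
\newblock Strassen's algorithm reloaded.
\newblock In {\em SC}, 2016.

\bibitem{HJJTT96}
S.~Huss-Lederman, E.~M. Jacobson, J.~R. Johnson, A.~Tsao, and T.~Turnbull.
\newblock Implementation of Strassen's algorithm for matrix multiplication.
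\newblock In {\em Supercomputing}, 1996.

\bibitem{JaJa83}
J.~Ja'Ja'.
\newblock Time-space trade-offs for some algebraic problems.
\newblock {\em J. ACM}, 30(3):657--667, 1983.

\bibitem{Kre76}
A.~Kreczmar.
\newblock On memory requirements of Strassen's algorithms.
\newblock In {\em MFCS}, volume~45 of {\em LNCS}, pages 404--407, 1976.

\bibitem{LR83}
G.~Lotti and F.~Romani.
\newblock On the asymptotic complexity of rectangular matrix multiplication.
\newblock {\em Theoret. Comput. Sci.}, 23:171--185, 1983.

\bibitem{MSW26}
A.~Morrison~Orozco, N.~Sheffield, and R.~Williams.
\newblock Computing faster with a full memory: catalytic algorithms break
time-space lower bounds.
\newblock arXiv:2610.24377, 2026.

\bibitem{OpenAI26}
OpenAI.
\newblock An upper bound of 9/4 for the matrix multiplication exponent.
\newblock Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem{Sch81}
A.~Sch\"onhage.
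\newblock Partial and total matrix multiplication.
\newblock {\em SIAM J. Comput.}, 10(3):434--455, 1981.

\bibitem{Str69}
V.~Strassen.
\newblock Gaussian elimination is not optimal.
\newblock {\em Numer. Math.}, 13:354--356, 1969.

\bibitem{Str73}
V.~Strassen.
\newblock Vermeidung von Divisionen.
\newblock {\em J. Reine Angew. Math.}, 264:184--202, 1973.

\bibitem{Str88}
V.~Strassen.
\newblock The asymptotic spectrum of tensors.
\newblock {\em J. Reine Angew. Math.}, 384:102--152, 1988.

\bibitem{Uzn26}
P.~Uzna\'nski.
\newblock Rectangular matrix multiplication from polynomial products.
\newblock arXiv:2610.10494, 2026.

\end{thebibliography}
\end{document}
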